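# A Full-Newton Step Infeasible Interior-Point Method for Linear Optimization with Sublinear Dependence on the Number of Digits

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that a linear optimization problem with $n$ variables and its dual have optimal solutions with $\|x^*+s^*\|_\infty\le\xi$, where $\xi$ is known. The full-Newton step method of Zhang, Bai, Xu and Jin finds an $\epsilon$-solution in $16\sqrt2\,nT$ steps, where $T=\log(\max\{n\xi^2,\|r_b^0\|,\|r_c^0\|\}/\epsilon)$. Later methods reduce the factor $n$ but keep the factor $T$. We give a deterministic method that needs $n^{O(\log(2/\delta))}T^\delta$ full-Newton steps, for every $\delta\in(0,1]$. The same bound holds for the total number of operations in exact real arithmetic. The method applies short runs of full-Newton steps to a homogeneous form of the optimality conditions and uses their results to search for a good starting point. The exponent of $n$ is large, so the gain occurs only at very high accuracy. A second search rule needs only $O(n^{3/2}\log n\log T)$ Newton steps, but it takes exponential time to choose its starting points.

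**Key words:** *linear optimization, infeasible interior-point method, full-Newton step, rescaling, iteration bound*

**Mathematics Subject Classification:** *90C05, 90C51, 90C60*

## 1 Introduction

We study the linear optimization (LO) problem

$$(P)\qquad \min\{c^Tx: Ax=b,\ x\ge0\}$$

and its dual

$$(D)\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

where $A\in\mathbb R^{m\times n}$ has rank $m$ and $n\ge2$. A triple $(x,y,s)$ with $x,s\ge0$ is an *$\epsilon$-solution* if $x^Ts$, $\|b-Ax\|$ and $\|c-A^Ty-s\|$ are all at most $\epsilon$. As is customary for infeasible interior-point methods (IIPMs), we assume that we know a number $\xi>0$ such that

$$\|x^*+s^*\|_\infty\le\xi\quad\text{for some optimal triple }(x^*,y^*,s^*).\tag{1.1}$$

The point $(\xi e,0,\xi e)$ has residuals $r_b^0=b-\xi Ae$ and $r_c^0=c-\xi e$. We put

$$\Lambda=\max\{n\xi^2,\|r_b^0\|,\|r_c^0\|\},\qquad T=\log\frac{\Lambda}{\epsilon}.\tag{1.2}$$

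Thus $T$ measures the number of digits to be gained. We assume $T\ge8$, decreasing $\epsilon$ if necessary.

Roos [14] introduced an IIPM that takes only full-Newton steps and needs $O(nT)$ of them. Zhang, Bai, Xu and Jin [19] modified its directions and obtained the bound $16\sqrt2\,nT$, and Roos [15] lowered the constant to $8$. The dependence on the dimension has been reduced further by other means. The homogeneous self-dual model gives $\sqrt n$ steps per digit [18], and weighted barriers give about $\sqrt m$ [10]. A recent method with nonlinear recentering needs $O(\log(n/\epsilon))$ iterations [20]. All these bounds are linear in the number of digits.

There are also bounds without $\epsilon$. Layered least squares methods replace $T$ by the logarithm of a condition number of $A$ [17, 6]. For integer data this logarithm can again be proportional to the bit length. Another bound uses the straight line complexity of the central path [2], which can be exponential in $n$. Randomized pivoting is independent of the data, but its known bounds are exponential in roughly $\sqrt m$ [9, 11]. Whether LO has a strongly polynomial algorithm is open; see [7].

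To our knowledge, no earlier method for general LO has a bound of the form $\mathrm{poly}(n)\,T^{\delta}$ with $\delta<1$ that holds uniformly over the data. Following the central path is unlikely to give one. On instances with doubly exponential coefficients, methods that follow this path along line segments need exponentially many iterations [1].

Our method rests on two observations. Fix a distant point on the central path of a homogeneous form of the problem, and let $z$ be its vector of coordinatewise logarithms, suitably normalized.

1. An IIPM may be restarted from any positive scaling, with logarithm $p$, say. If $p$ is far from $z$, then $O(\sqrt n\log n)$ full-Newton steps reveal the sign of $z_i-p_i$ at every coordinate where $|z_i-p_i|$ is nearly maximal. This holds however large the distance is.
2. Once $p$ is within a constant of $z$, one more short run gives an $\epsilon$-solution.

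Solving the LO problem thus becomes a search for a hidden point in a cube of side $O(T)$. Walking to that point takes a number of moves proportional to $T$. We show that searching for it is much faster. Under (1.1), Theorem 4.8 gives the following bounds.

- A recursive search needs $n^{O(\log(2/\delta))}T^\delta$ Newton steps and arithmetic operations, for all $\delta\in(0,1]$ at once. In particular it needs $(\log T)^{O(\log n)}$.
- A median search needs $O(n^{3/2}\log n\log T)$ Newton steps. It spends exponential time on choosing starting points, although this choice uses only the outcomes of earlier runs and never reads $A$, $b$ or $c$.

As a consequence, LO problems with integer data of bit length $L$ can be solved exactly in $n^{O(\log(2/\delta))}L^\delta$ arithmetic operations.

We count the four arithmetic operations, square roots and comparisons of real numbers at unit cost. No floor function is used. We claim no improvement in bit complexity. The recursive search improves on $O(\sqrt n\,T)$ only when $T$ exceeds a large power of $n$.

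Several ingredients are borrowed. The centering direction is Darvay's [8], as in [19]. Rescaling the variables according to the outcome of a cheap subroutine is the idea behind Chubanov's method [5]. The two sweeps and the reweighting of masses in our recursion are adapted from the quasi-polynomial algorithm for mean-payoff games in [12], which follows work on parity games [3, 13]. Our version uses sweeps of fixed length, which makes the bound polynomial in $n$ for fixed $\delta$. The median search is a form of the halving argument of Chen, Li and Yannakakis for $\ell_\infty$-contractions [4]. We prove both searches in full. Our main contribution is the reduction of general LO to this kind of search, and the bounds that follow from it.

Section 2 introduces the homogeneous system and a basic run of full-Newton steps. Section 3 describes the new method, Section 4 analyzes it, and Section 5 concludes.

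Throughout, $\|\cdot\|$ is the 2-norm, $\log$ is the natural logarithm and $e$ is the all-one vector. Products, roots and maxima of vectors are taken coordinatewise. For a scalar $K$ and a vector $p$, the vector $K^p$ has entries $K^{p_i}$. A scalar added to a vector in an exponent is added to every entry. For an index set $S$ we write $a(S)=\sum_{i\in S}a_i$.

## 2 Preliminaries

We first turn $(P)$ and $(D)$ into a question about a linear subspace. We then describe the only routine that takes Newton steps. From now on,

$$N=2n+1,\qquad K=6N.$$

### 2.1 The homogeneous system

Define the subspace

$$W=\{(x/\xi,\ s/\xi,\ \tau)\in\mathbb R^N:\ Ax=\tau b,\ A^Ty+s=\tau c,\ c^Tx=b^Ty\ \text{ for some }y\}.$$

Its elements satisfy $x^Ts=\tau(c^Tx-b^Ty)=0$. After eliminating $y$ we can write $W=\ker H$, where $H$ has full row rank and at most $n+1$ rows. This takes $O(n^3)$ operations. By (1.1),

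$$g^*=(x^*/\xi,\ s^*/\xi,\ 1)\in W,\qquad 0\le g^*\le e.\tag{2.1}$$

A nearly nonnegative element of $W$ gives an approximate solution.

**Lemma 2.1.** *Let $g=(\hat x/\xi,\hat s/\xi,1)\in W$, with associated vector $\hat y$. Suppose that $-\eta e\le g\le Ue$, where $0<\eta<1\le U$. Then*

$$(x,y,s)=(1-\eta)(\hat x,\hat y,\hat s)+\eta(\xi e,0,\xi e)\tag{2.2}$$

*is a $3U\eta\Lambda$-solution.*

*Proof.* The entries of $x$ and $s$ are at least $\xi\eta^2>0$. The residuals are $\eta r_b^0$ and $\eta r_c^0$. Since $\hat x^T\hat s=0$,

$$x^Ts=\eta(1-\eta)\,\xi\, e^T(\hat x+\hat s)+\eta^2n\xi^2\le(2U+1)\,\eta\, n\xi^2.\qquad\square$$

### 2.2 The perturbed problems

For $p\in\mathbb Z^N$ let $D=\mathrm{diag}(K^p)$ and

$$V=D^{-1}W=\ker(HD),\qquad\text{so that}\qquad V^\perp=DW^\perp.$$

Consider the LO problem with matrix $HD$, zero right-hand side and zero cost, started at $u=t=e$. For $0<\nu\le1$, its perturbed primal and dual problems in the sense of [14] have the constraints

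$$u\in\nu e+V,\qquad t\in\nu e+V^\perp,\qquad u,t\ge0.\tag{2.3}$$

The pair $u=t=\nu e$ is strictly feasible. Hence (2.3) has a unique solution with $ut=\nu e$ [16], which we call the $\nu$-center. Expanding $(u-\nu e)^T(t-\nu e)=0$ shows that every solution of (2.3) satisfies

$$e^T(u+t)=\frac{u^Tt}{\nu}+N\nu.\tag{2.4}$$

As in [19], we measure proximity by $\sigma=\|e-v\|$, where $v=\sqrt{ut/\nu}$. The centering step is defined by

$$\Delta u\in V,\qquad\Delta t\in V^\perp,\qquad t\,\Delta u+u\,\Delta t=2\left(\sqrt{\nu\,ut}-ut\right).\tag{2.5}$$

It is computed in $O(n^3)$ operations.

**Lemma 2.2** ([8, Lemmas 5.1–5.3]; see also [19, Section 3.2])**.** *Let $u,t>0$ satisfy (2.3), with $\sigma<1$. Then $u^+=u+\Delta u$ and $t^+=t+\Delta t$ are positive and satisfy (2.3). Their proximity is at most $\sigma^2$, and $(u^+)^Tt^+\le N\nu$.*

### 2.3 One run of the full-Newton step IIPM

Because the system is homogeneous, the feasibility step is a multiplication by $1-\theta$. Let $w$ be a positive integer.

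> **Run**$(p,w)$
>
> Set $u:=e$, $t:=e$, $\nu:=1$ and $\theta:=1/(4\sqrt N)$.
>
> While $\nu>K^{-4w}$:
>
> - feasibility step: $(u,t,\nu):=(1-\theta)(u,t,\nu)$;
> - centering step: solve (2.5) and set $(u,t):=(u+\Delta u,\ t+\Delta t)$.
>
> Return $(u,t,\nu)$.

**Lemma 2.3.** *A run takes at most $\lceil16w\sqrt N\log K\rceil$ full-Newton steps. Its output is positive, satisfies (2.3), and obeys*

$$\tfrac12K^{-4w}<\nu\le K^{-4w},\qquad ut\ge\tfrac9{16}\nu e,\qquad e^T(u+t)\le2N.$$

*Proof.* Initially $\sigma=0$. Suppose that $\sigma\le1/4$ at the start of an iteration. The feasibility step preserves (2.3) and replaces $v$ by $\sqrt{1-\theta}\,v$. The proximity is then at most $1/4+\theta\sqrt N=1/2$. By Lemma 2.2, the centering step restores $\sigma\le1/4$ and gives $u^Tt\le N\nu$.

Hence $v\ge\frac34e$ at the end, and (2.4) bounds $e^T(u+t)$. The remaining claims follow from $\frac12<1-\theta\le\exp(-\theta)$. $\square$

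## 3 A New Full-Newton Step IIPM

The method consists of runs with $w\le26$, so each run has $O(\sqrt n\log n)$ steps. All progress comes from the choice of the scalings $p$.

### 3.1 The target

Let $R=2^h$, where $h\ge7$ is the least integer with $K^{2R-137}\ge\Lambda/\epsilon$. If $h>7$, then $K^{R-137}<\Lambda/\epsilon$. So in every case

$$128\le R\le T+137.\tag{3.1}$$

Let $(\bar u,\bar t)$ be the $\bar\nu$-center for $V=W$ and $\bar\nu=K^{-2R}$. Define $z\in\mathbb R^N$ by

$$\bar u=K^{z-R},\qquad\bar t=K^{-z-R}.$$

The algorithm does not know $z$. Its task is to locate it.

**Lemma 3.1.** *One has*

$$K^z-K^{-R}e\in W,\qquad K^{-z}-K^{-R}e\in W^\perp,\qquad\|z\|_\infty\le R+1,\qquad z_N\ge R-1.$$

*Proof.* The two inclusions are (2.3) multiplied by $K^R$. By (2.4), all entries of $\bar u$ and $\bar t$ are at most $2N\le K$, which bounds $z$. Finally, (2.1) gives

$$\bar t_N\le(g^*)^T\bar t=\bar\nu\,e^Tg^*\le N\bar\nu.$$

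Thus $\bar u_N\ge1/N\ge1/K$. $\square$

For either sign and $r\ge0$, we define

$$M^\pm(p)=\max_i\ \pm(z_i-p_i),\qquad B^\pm(p,r)=\{i:\ \pm(z_i-p_i)\ge M^\pm(p)-r\}.$$

The *band* $B^+(p,r)$ consists of the coordinates where $z_i-p_i$ is within $r$ of its maximum, and $B^-(p,r)$ of those where it is within $r$ of its minimum. These quantities are used only in the analysis.

### 3.2 The sign step and the final step

The sign step returns a vector $\lambda\in\{-1,+1\}^N$.

> **Sign**$(p,w)$
>
> Let $\hat p$ be the projection of $p$ onto $[-R,R]^N$, and let $(u,t,\nu):=\mathrm{Run}(\hat p,w)$.
>
> If $p_i<-R$, set $\lambda_i:=+1$. If $p_i>R$, set $\lambda_i:=-1$.
>
> For every other $i$, set $\lambda_i:=+1$ if $u_i\ge t_i$, and $\lambda_i:=-1$ otherwise.

The final step tries to convert a scaling into a solution. It uses

$$\eta=K^{54-2R},\qquad U=K^{82}.$$

> **Finish**$(p)$
>
> Let $p':=\max\{p,(91-R)e\}$ and $(u,t,\nu):=\mathrm{Run}(p',26)$.
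>
> Let $g:=K^{p'-R}(u-\nu e)$.
>
> If $g_N>0$ and $-\eta e\le g/g_N\le Ue$, return the triple (2.2) built from $g/g_N$. Otherwise report failure.

Here $g\in W$ by (2.3), and $3U\eta\Lambda\le K^{137-2R}\Lambda\le\epsilon$. By Lemma 2.1, any triple returned by Finish is an $\epsilon$-solution.

### 3.3 The recursive search

We will see that Sign$(p,w)$ labels the bands $B^\pm(p,w)$ correctly when $M^\pm(p)$ is large. Its cost, however, is proportional to $w$. The next procedure does the same job more cheaply for large $w$, where $w$ is a power of two. It carries two positive vectors of *masses*, $a^+$ and $a^-$, and it only has to be correct on bands of small mass.

> **Label**$(p,w,a^+,a^-)$
>
> 1. If $a_i^+a_i^->1$ for all $i$, return $\lambda$ with $\lambda_i=+1$ where $a_i^->1$ and $\lambda_i=-1$ elsewhere.
> 2. If $w\le16$, return Sign$(p,w)$.
> 3. Set $q:=p$ and $r:=w/32$.
> 4. (Upward sweep.) Repeat 96 times: compute $\lambda:=\mathrm{Label}(q,r,\frac43a^+,a^-)$ and add $r$ to every $q_i$ with $\lambda_i=+1$.
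> 5. (Downward sweep.) Repeat 96 times: compute $\lambda:=\mathrm{Label}(q,r,a^+,\frac43a^-)$ and subtract $r$ from every $q_i$ with $\lambda_i=-1$.
> 6. Compute $\lambda:=\mathrm{Label}(q,w/2,a^+,a^-)$. For both signs, set $\tilde a_i^\pm:=\frac23a_i^\pm$ if $\lambda_i=\pm1$, and $\tilde a_i^\pm:=2a_i^\pm$ otherwise.
> 7. Compute $\lambda:=\mathrm{Label}(p,w,\tilde a^+,\tilde a^-)$. Reset $\lambda_i:=+1$ where $q_i-p_i>w$, and $\lambda_i:=-1$ where $q_i-p_i<-w$. Return $\lambda$.

The call in line 6 halves the width. Every other recursive call multiplies all the products $a_i^+a_i^-$ by $4/3$. Hence the recursion terminates.

> **The IIPM with recursive search**
>
> Set $p:=0$.
>
> For $w=R,\ R/2,\ \dots,\ 2$, repeat 13 times:
> $$p:=p+\tfrac w2\,\mathrm{Label}(p,w,e/N,e/N).$$
>
> Return Finish$(p)$.

All scaling exponents that occur are integer vectors.

### 3.4 The median search

The second rule keeps an explicit list of candidates for $z$.

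> **The IIPM with median search**
>
> Set $Z:=\{-R-1,\dots,R+1\}^N$. Repeat:
>
> 1. Choose $p\in\mathbb Z^N$ minimizing $\sum_{\zeta\in Z}\|\zeta-p\|_\infty$.
> 2. If Finish$(p)$ returns a triple, stop.
> 3. Set $\lambda:=\mathrm{Sign}(p,2)$ and $Z:=\{\zeta\in Z:\ \|\zeta-p-\lambda\|_\infty<\|\zeta-p\|_\infty\}$.

A minimizer in line 1 exists in the initial cube, so it can be found by enumeration.

## 4 Analysis of the New IIPM

We begin with what a single run reveals, and then analyze the two searches.

### 4.1 The effect of a run

**Lemma 4.1.** *Let $(u,t,\nu)=\mathrm{Run}(p,w)$. Let the vectors $\alpha,\beta$ and the index $i$ satisfy*

$$0\le\alpha\le e,\qquad0\le\beta\le K^{-4w}e,\qquad\alpha_i\ge K^{-w}.$$

*If $\alpha-\beta\in V$, then $t_i<\frac34\sqrt\nu<u_i$. If $\alpha-\beta\in V^\perp$, then $u_i<\frac34\sqrt\nu<t_i$.*

*Proof.* Let $\alpha-\beta\in V$. This vector is orthogonal to $t-\nu e$, so Lemma 2.3 gives

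$$\alpha_it_i\le\alpha^Tt=\beta^Tt+\nu\,e^T(\alpha-\beta)\le2NK^{-4w}+N\nu\le3NK^{-4w}.$$

Since $K^w\ge6N$ and $\nu>\frac12K^{-4w}$,

$$t_i\le3NK^{-3w}\le\tfrac12K^{-2w}<\tfrac34\sqrt\nu.$$

The bound on $u_i$ follows from $u_it_i\ge\frac9{16}\nu$. The second statement is symmetric. $\square$

### 4.2 The effect of the sign step and of the final step

**Lemma 4.2.** *Let $\lambda=\mathrm{Sign}(p,w)$. For either sign, if $M^\pm(p)\ge5w$, then $\lambda_i=\pm1$ for all $i\in B^\pm(p,w)$.*

*Proof.* Consider the plus sign. Put $M=M^+(p)$ and let $i\in B^+(p,w)$. Then $z_i-p_i\ge4w$, so $p_i<R$ by Lemma 3.1. If $p_i<-R$, then $\lambda_i=+1$ by definition. We may therefore assume that $\hat p_i=p_i$.

Put $\hat M=M^+(\hat p)$. If $p_j\le R$, then $z_j-\hat p_j\le z_j-p_j\le M$. If $p_j>R$, then $z_j-\hat p_j\le1\le M$. Hence

$$4w\le z_i-\hat p_i\le\hat M\le M,\qquad z_i-\hat p_i\ge\hat M-w.$$

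Define

$$\alpha=K^{z-\hat p-\hat M},\qquad\beta=K^{-R-\hat p-\hat M}.$$

By Lemma 3.1, $\alpha-\beta$ lies in the space $V$ belonging to $\hat p$. Moreover, $\alpha\le e$ and $\alpha_i\ge K^{-w}$. Since $\hat p\ge-Re$, we also have $\beta\le K^{-4w}e$. Lemma 4.1 gives $u_i>t_i$, so $\lambda_i=+1$.

For the minus sign, replace $(z,p,V)$ by $(-z,-p,V^\perp)$ and use the second inclusion of Lemma 3.1. $\square$

Lemma 4.2 needs no upper bound on $\|z-p\|_\infty$. This is what allows the method to jump between distant scalings.

**Lemma 4.3.** *If $\|z-p\|_\infty\le13$, then $\mathrm{Finish}(p)$ returns an $\epsilon$-solution.*

*Proof.* Define

$$\alpha=K^{z-p'-13},\qquad\beta=K^{-R-p'-13}.$$

Then $\alpha-\beta$ lies in the space $V$ belonging to $p'$, with $\alpha\le e$ and $\beta\le K^{-104}e$.

If $p_i'=p_i$, then $\alpha_i\ge K^{-26}$. Lemma 4.1 with $w=26$ gives

$$u_i-\nu\ge\tfrac12\sqrt\nu\ge K^{-53},$$

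so $g_i>0$. If $p_i'\ne p_i$, then $p_i'=91-R$, and

$$g_i\ge-\nu K^{91-2R}\ge-K^{-13-2R}.$$

By Lemma 3.1 and (3.1), $p_N\ge R-14\ge91-R$. Thus the index $N$ falls under the first case, and $g_N\ge K^{-14}K^{-53}=K^{-67}$. Finally, $p'\le(R+14)e$ and $u\le2Ne$ give $g\le K^{15}e$. Altogether,

$$-K^{54-2R}e\le g/g_N\le K^{82}e,$$

which is the test in Finish. $\square$

### 4.3 Correctness of the recursive search

For a call of Label, write $w=2^j$. Let $k$ be the least nonnegative integer such that $(4/3)^ka_i^+a_i^->1$ for all $i$. Each recursive call decreases $j+k$.

**Lemma 4.4.** *Let $\lambda=\mathrm{Label}(p,w,a^+,a^-)$. For either sign, if*

$$M^\pm(p)\ge6w\qquad\text{and}\qquad a^\pm\bigl(B^\pm(p,12w)\bigr)\le1,\tag{4.1}$$

*then $\lambda_i=\pm1$ for all $i\in B^\pm(p,w)$.*

*Proof.* We use induction on $j+k$.

Suppose the call returns in line 1. If (4.1) holds for the plus sign and $i\in B^+(p,w)$, then $a_i^+\le1$. Hence $a_i^->1$ and $\lambda_i=+1$. If (4.1) holds for the minus sign and $i\in B^-(p,w)$, then $a_i^-\le1$ and $\lambda_i=-1$. If the call returns in line 2, Lemma 4.2 applies.

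In the remaining case, fix a sign for which (4.1) holds. Drop it from $M$, $B$, $a$ and $\tilde a$, and write $f(q)=\pm(z-q)$. Call a label *favorable* if it equals the fixed sign. In one sweep, which we call the *active* one, each step decreases $f_i$ by $r$ at the favorable labels. In the other, *passive*, sweep, each step increases $f_i$ by $r$ at the unfavorable labels. The argument below does not depend on which sweep comes first.

Since $96r=3w$, we always have $\|q-p\|_\infty\le3w$. Therefore

$$M(q)\ge3w,\qquad B(q,6w)\subseteq B(p,12w).\tag{4.2}$$

It follows that (4.1) holds for every call at $q$ that has width at most $w/2$ and unchanged masses $a$.

*The passive sweep.* Its calls leave $a$ unchanged, so by induction all labels on $B(q,r)$ are favorable. These coordinates do not move. Every other $f_i$ is below $M(q)-r$ and increases by at most $r$. Thus $M(q)$ stays constant, and each band $B(q,\cdot)$ can only grow.

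*The active sweep.* Here $M(q)$ does not increase. Call $q$ *heavy* if $a(B(q,13r))>3/4$. Each step is of one of two types.

(a) If $a(B(q,12r))>3/4$, then $q$ is heavy after the step. Indeed, no $f_i$ falls by more than $r$, and $M(q)$ does not rise.

(b) If $a(B(q,12r))\le3/4$, then (4.1) holds for the call with masses $\frac43a$. All labels on $B(q,r)$ are favorable, so $M(q)$ falls by at least $r$. No $f_i$ falls by more than $r$, so $B(q,13r)$ loses no element. In particular, a heavy point stays heavy.

If all 96 steps are of type (b), then $M(q)$ falls by at least $3w$. Otherwise $q$ is heavy at the end of the active sweep. The passive sweep preserves both outcomes. So after both sweeps, $M(q)\le M(p)$, and either $M(q)\le M(p)-3w$ or $q$ is heavy.

Now let $i\in B(p,w)$. Then

$$\pm(q_i-p_i)=f_i(p)-f_i(q)\ge M(p)-w-M(q).\tag{4.3}$$

If $M(q)\le M(p)-3w$, the right-hand side is at least $2w$, and line 7 resets $\lambda_i$ to the favorable label.

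Suppose instead that $q$ is heavy. By (4.2) and induction, the call in line 6 gives favorable labels on $B(q,w/2)$. This set contains $B(q,13r)$ and is contained in $S=B(p,12w)$. So the indices of $S$ that receive a favorable label have mass greater than $3/4$. Hence

$$\tilde a(S)\le2a(S)-\left(2-\tfrac23\right)\tfrac34\le1.$$

Thus (4.1) holds for the call in line 7, and that call labels $i$ favorably. By (4.3), $\pm(q_i-p_i)\ge-w$, so the reset does not reverse this label. $\square$

**Lemma 4.5.** *The recursive search ends with $\|z-p\|_\infty\le13$.*

*Proof.* We show that stage $w$ starts with $\|z-p\|_\infty\le13w$ and ends with $\|z-p\|_\infty\le13w/2$. The first stage starts correctly by Lemma 3.1.

The masses $e/N$ satisfy the second condition in (4.1). Fix a sign. If $M^\pm(p)\ge6w$, then Lemma 4.4 shows that a move decreases $\pm(z_i-p_i)$ by $w/2$ on $B^\pm(p,w)$. Outside this band, the new value is below $M^\pm(p)-w/2$. So $M^\pm$ falls by at least $w/2$. If $M^\pm(p)<6w$, then it is below $13w/2$ after the move.

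Thirteen moves therefore give $M^\pm\le13w/2$ for both signs. The last stage has $w=2$. $\square$

### 4.4 An upper bound for the number of sign steps

A *leaf* is a call of Label that returns in line 1 or line 2. Each leaf performs at most one sign step.

**Lemma 4.6.** *A call with parameters $j$ and $k$ has at most $193^k\binom{j+k}{k}$ leaves.*

*Proof.* Let $Q(j,k)$ be the largest possible number of leaves. If $k=0$ or $j\le4$, then $Q(j,k)=1$. Otherwise

$$Q(j,k)\le192\,Q(j-5,k-1)+Q(j,k-1)+Q(j-1,k).$$

By induction, the right-hand side is at most

$$193^k\binom{j+k-1}{k-1}+193^k\binom{j+k-1}{k}=193^k\binom{j+k}{k}.\qquad\square$$

### 4.5 Analysis of the median search

**Lemma 4.7.** *The median search returns an $\epsilon$-solution after at most $1+N\log_2(2R+3)$ rounds.*

*Proof.* Consider a round in which Finish fails. When $p$ is replaced by $p+\lambda$, the distance to each retained candidate falls by exactly $1$. The distance to each discarded candidate rises by at most $1$. Since $p$ minimizes the sum of the distances, at most half of the candidates are retained.

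Let $z^\circ$ be an integer vector nearest to $z$. By Lemma 3.1 it belongs to the initial set $Z$. We show that it is never discarded.

Since Finish failed, Lemma 4.3 gives $\|z-p\|_\infty>13$. So the integer $\rho=\|z^\circ-p\|_\infty$ is at least $13$. If $\pm(z_i^\circ-p_i)\ge\rho-1$, then

$$\rho-\tfrac32\le\pm(z_i-p_i)\le M^\pm(p)\le\rho+\tfrac12.$$

Hence $M^\pm(p)\ge10$ and $i\in B^\pm(p,2)$, and Lemma 4.2 gives $\lambda_i=\pm1$. At all other indices, $|z_i^\circ-p_i|\le\rho-2$. It follows that $\|z^\circ-p-\lambda\|_\infty\le\rho-1$.

Thus $Z$ never becomes empty. It starts with $(2R+3)^N$ elements and is at least halved at each failure. $\square$

### 4.6 The iteration bound

We can now prove the main result. All implied constants are absolute.

**Theorem 4.8.** *Suppose that $(P)$ and $(D)$ have optimal solutions with $\|x^*+s^*\|_\infty\le\xi$, and let*

$$T=\log\frac{\max\{n\xi^2,\|r_b^0\|,\|r_c^0\|\}}{\epsilon}\ge8.$$

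*(i) The IIPM with recursive search finds an $\epsilon$-solution. For every $\delta\in(0,1]$, it takes*

$$O\!\left(\delta^{-2}\,(2n+1)^{38+7\log(2/\delta)}\;T^\delta\right)$$

*full-Newton steps. Its total number of arithmetic operations is at most $n^{O(\log(2/\delta))}T^\delta$, and also at most $(\log T)^{O(\log n)}$.*

*(ii) The IIPM with median search finds an $\epsilon$-solution in*

$$O\!\left(n^{3/2}\log n\,\log T\right)$$

*full-Newton steps. It uses $T^{O(n)}$ further operations to choose the scalings.*

*Proof.* (i) Correctness follows from Lemmas 4.5 and 4.3.

For the masses $e/N$, the parameter $k$ is the least integer with $(4/3)^k>N^2$. Thus

$$k\le6.953\log N+1,\qquad193^k\le193\,N^{36.6}.$$

By Lemma 4.6, the total number of leaves is at most

$$13\cdot193^k\sum_{j=1}^h\binom{j+k}{k}\le13\cdot193^k\binom{h+k+1}{k+1}.$$

Put $\gamma=1-2^{-\delta}$, so that $\gamma\ge\delta/2$ by concavity. The binomial theorem gives

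$$\binom{h+k+1}{k+1}\gamma^{k+1}(1-\gamma)^h\le1.$$

By (3.1), $2^h\le19T$. Therefore

$$\binom{h+k+1}{k+1}\le\left(\frac2\delta\right)^{k+1}2^{\delta h}\le76\,\delta^{-2}N^{7\log(2/\delta)}\,T^\delta.$$

By Lemma 2.3, each sign step and the final step take $O(\sqrt N\log N)$ Newton steps. This proves the bound on Newton steps.

We next count all operations. The number $R$ and the powers $K^{2^j}$ are found by $O(h)$ squarings. Forming a scaling then takes $O(Nh)$ operations, and each Newton step takes $O(N^3)$. A call that is not a leaf does $O(N)$ operations of its own, and there are fewer such calls than leaves. Since $h=O(\delta^{-1}T^{\delta/2})$, the bound on leaves with $\delta/2$ in place of $\delta$ gives $n^{O(\log(2/\delta))}T^\delta$ operations.

The algorithm does not depend on $\delta$. So we may take $\delta=1/\log T$, which gives $(\log T)^{O(\log n)}$.

(ii) By Lemma 4.7 and (3.1), there are $O(n\log T)$ rounds. Each consists of two runs of $O(\sqrt n\log n)$ steps. Enumeration over the cube takes $(2R+3)^{O(N)}=T^{O(n)}$ operations. $\square$

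For integer data, neither $\xi$ nor the existence of an optimal solution has to be assumed. The rounding argument below is the classical one.

**Corollary 4.9.** *Let $A,b,c$ be integral, with binary encoding length $L$. For every $\delta\in(0,1]$, one can find exact optimal solutions of $(P)$ and $(D)$, or conclude that none exist, in $n^{O(\log(2/\delta))}L^\delta$ arithmetic operations.*

*Proof.* Split $y=y^+-y^-$. The conditions $Ax=b$, $A^Ty+s=c$, $c^Tx=b^Ty$ and $x,s\ge0$ then form an integer system $G\omega=f$, $\omega\ge0$.

Let $\Delta$ be the product of the numbers $1+\|\text{row}\|_1$ over the rows of $(G\ f)$. It bounds all minors of this matrix, and $\log\Delta=O(L)$. If the system is solvable, a basic solution shows that (1.1) holds with $\xi=2\Delta$.

Let $\omega^0$ represent $(\xi e,0,\xi e)$. Choose $\epsilon$ with $T=O(L)$ and

$$(\epsilon/\Lambda)\,\|G\omega^0-f\|_1<1/\Delta.$$

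Run the recursive search. Its operation count does not depend on (1.1). If Finish fails, then there is no optimal solution.

Otherwise (2.2) gives $\omega\ge0$ with $G\omega=f+\varrho$, where $\varrho=\eta(G\omega^0-f)$. Since $\eta\le\epsilon/\Lambda$, we have $\|\varrho\|_1<1/\Delta$. By Carathéodory's reduction, which takes $\mathrm{poly}(n)$ operations, we may assume that the columns $G_S$ on the support $S$ of $\omega$ are linearly independent.

Each minor of order $|S|+1$ of $(G_S\ f)$ is an integer. It is also the negative of the corresponding minor of $(G_S\ \varrho)$, whose absolute value is below $1$. So all these minors vanish, and $G_S\omega'=f$ has a solution $\omega'$.

Let $\hat G$ be a nonsingular submatrix of $G_S$ of order $|S|$. By Cramer's rule, $|\det\hat G|\,\omega_i'$ is an integer that differs from $|\det\hat G|\,\omega_i\ge0$ by less than $1$. Hence $\omega'\ge0$, and $\omega'$ is an exact optimal solution. $\square$

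**Remark 4.10.** For moderate $T$ one should use a single long run with $p=0$. By (2.1), its output satisfies $t_N\le N\nu$, so $u_N\ge9/(16N)$. Once $\nu\le1/(16N)$, the vector $(u-\nu e)/(u_N-\nu)$ satisfies Lemma 2.1 with $\eta=2N\nu$ and $U=4N^2$. This gives an $\epsilon$-solution in $O(\sqrt n\,(T+\log n))$ steps, the order known for homogeneous models [18]. All the bounds can be evaluated in advance, so one can always choose the variant with the smallest bound. The resulting order is never worse than the $O(nT)$ of [19], since $\sqrt n\log n=O(n)$.

## 5 Conclusions

Under the hypothesis of [19], we have replaced the factor $T$ in the iteration bound by $T^\delta$, for any fixed $\delta>0$, while keeping the total number of arithmetic operations polynomial in $n$ times $T^\delta$. If only Newton steps are counted, the factor can be reduced to $\log T$. Both results come from reading a short run of an IIPM as information about the location of a distant center.

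Two questions remain. The first is whether the $O(n^{3/2}\log n\log T)$ bound on Newton steps can be attained with polynomial work per step. The second is whether the dependence on $T$ in the recursive search can be removed altogether, which would give a quasi-polynomial operation count for LO that is independent of the data.

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, Log-barrier interior point methods are not strongly polynomial, *SIAM J. Appl. Algebra Geom.* 2 (2018) 140–178.

[2] X. Allamigeon, D. Dadush, G. Loho, B. Natura and L.A. Végh, Interior point methods are not worse than simplex, *SIAM J. Comput.* 54 (2025) FOCS22-178–FOCS22-264.

[3] C.S. Calude, S. Jain, B. Khoussainov, W. Li and F. Stephan, Deciding parity games in quasipolynomial time, in *Proc. STOC*, 2017.

[4] X. Chen, Y. Li and M. Yannakakis, Computing a fixed point of contraction maps in polynomial queries, in *Proc. STOC*, 2024.

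[5] S. Chubanov, A polynomial projection algorithm for linear feasibility problems, *Math. Program.* 153 (2015) 687–713.

[6] D. Dadush, S. Huiberts, B. Natura and L.A. Végh, A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix, in *Proc. STOC*, 2020; arXiv:1912.06252.

[7] D. Dadush, Z.K. Koh, B. Natura, N. Olver and L.A. Végh, Solving classes of linear programs with strongly polynomial straight line complexity in strongly polynomial time, arXiv:2610.26073, 2026.

[8] Zs. Darvay, New interior point algorithms in linear programming, *Adv. Model. Optim.* 5 (2003) 51–92.

[9] G. Kalai, A subexponential randomized simplex algorithm, in *Proc. STOC*, 1992.

[10] Y.T. Lee and A. Sidford, Path finding methods for linear programming, in *Proc. FOCS*, 2014.

[11] J. Matoušek, M. Sharir and E. Welzl, A subexponential bound for linear programming, *Algorithmica* 16 (1996) 498–516.

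[12] OpenAI, Deterministic quasi-polynomial-time mean-payoff games, preprint, 2026. (Cited from memory as the source of an idea; no proof above depends on it.)

[13] P. Parys, Parity games: Zielonka's algorithm in quasi-polynomial time, in *Proc. MFCS*, 2019.

[14] C. Roos, A full-Newton step $O(n)$ infeasible interior-point algorithm for linear optimization, *SIAM J. Optim.* 16 (2006) 1110–1136.

[15] C. Roos, An improved and simplified full-Newton step $O(n)$ infeasible interior-point method for linear optimization, *SIAM J. Optim.* 25 (2015) 102–114.

[16] C. Roos, T. Terlaky and J.-Ph. Vial, *Theory and Algorithms for Linear Optimization: An Interior Point Approach*, Wiley, Chichester, 1997.

[17] S.A. Vavasis and Y. Ye, A primal-dual interior point method whose running time depends only on the constraint matrix, *Math. Program.* 74 (1996) 79–120.

[18] Y. Ye, M.J. Todd and S. Mizuno, An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm, *Math. Oper. Res.* 19 (1994) 53–67.

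[19] L. Zhang, Y. Bai, Y. Xu and Z. Jin, An improved infeasible interior-point method with full-Newton step for linear optimization, *Pac. J. Optim.* 10 (2014) 631–647.

[20] Solving linear programs in truly matrix multiplication time, preprint, arXiv:2612.24403, 2026.
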